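# Agnostic Modality Selection Reduces to Learning on Pairs of Modalities under Approximate Conditional Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Modality selection asks for $q$ out of $n$ modalities on which a good predictor can be learned. Guarantees based on mutual information concern the Bayes predictor, which a learner may be unable to find or represent. We instead compete with a given hypothesis class, using only samples. We assume a bounded loss, $K$ labels, and conditional mutual information at most $\epsilon$ between disjoint groups of modalities given the label. Our main result reduces this problem to weak learning on two modalities at a time. With polynomially many samples and weak learner calls, we select $q$ modalities and build a late-fusion predictor whose risk is within $O(\sqrt\epsilon)+\delta$ of every $q$-modality predictor in the class. The error does not depend on $n$, $q$ or $K$. The reduction can run in polynomial time when $K$ and $\delta$ are fixed, and in fully polynomial time when $O(q\log K/\delta^2)$ modalities are allowed. For bounded tensor fusion models with squared loss, the weak learner also runs in polynomial time. We prove that the order $\sqrt\epsilon$ cannot be improved with subexponentially many samples, and that black-box learners for single modalities do not suffice.

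**Keywords:** Multimodal Learning, Modality Selection, Agnostic Learning, Late Fusion, Robust Statistics

## 1. Introduction

Each modality in a multimodal system has to be collected and processed, and fusing many modalities can be expensive. A tensor fusion model on $q$ modalities with $d$ features each has $(d+1)^q$ parameters (Zadeh et al., 2017). It is therefore natural to select a few modalities and learn from those.

He et al. (2024), extending Cheng et al. (2022), gave a framework for this task. They define the utility of a set of modalities as the reduction in loss that a hypothesis class $\mathcal H$ achieves on it. When $\mathcal H$ contains the Bayes predictors, the cross-entropy utility is mutual information. Under $\epsilon$-approximate conditional independence, greedy selection then attains a $1-1/e$ fraction of the optimum, less $q\epsilon$.

This guarantee does not cover the models that are actually trained. For a restricted class, the utility need not obey the chain rule on which the analysis rests (Xu et al., 2020). For a rich class, evaluating the utility of a single set can take exponentially many samples. We study the question that remains: *Given samples and a hypothesis class, can we efficiently select modalities and learn a predictor that competes with the best model of the class on the best subset?*

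There are two obstacles. First, the class may fuse modalities in an arbitrary way, so its VC dimension can be exponential or infinite. Second, approximate conditional independence does not justify studying each modality separately. Even as $\epsilon\to0$, every modality can be independent of the label while together they predict it with 99% accuracy.

We overcome both obstacles with a weak learner that handles two modalities at a time. Under the dependence assumption of He et al., and for bounded losses on $K$ labels, we prove the following.

- **Simulation (Theorem 3.1).** A polynomial-time reduction constructs an exactly conditionally independent model of the data. It preserves the risk of every member of $\mathcal H$, and of the predictor we output, up to $O(\sqrt\epsilon)+\delta$.
- **Selection (Theorem 4.1).** Selecting inside this model gives a late-fusion predictor within $O(\sqrt\epsilon)+\delta$ of the best $q$-modality member of $\mathcal H$. There is no multiplicative loss, and the error does not grow with $q$. Polynomial running time needs either fixed $K,\delta$ or a budget of $O(q\log K/\delta^2)$. A smoothness condition extends the result to regression.
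- **Optimality (Theorems 5.1 and 5.2).** No algorithm with subexponentially many samples improves the order $\sqrt\epsilon$. With only black-box single-modality learners, the excess error can be nearly $1/2$ when $\epsilon=3\log q/q$.

Thus learning on pairs is necessary and sufficient for this guarantee, and learning on larger groups does not improve its worst-case order. The results are theoretical. The constants and polynomials are large, and our predictor need not belong to $\mathcal H$.

## 2. Preliminaries

This section fixes the problem, the weak learning primitive, and the form of our predictors.

**Notation and problem setup.** Let $V=\{1,\dots,n\}$ with $n\ge2$. The input $X=(X_1,\dots,X_n)$ lies in a product $\mathcal X=\prod_i\mathcal X_i$ of standard Borel spaces. The label $Y\in[K]$ has prior $\pi$, and $P_y$ is the law of $X$ given $Y=y$. The algorithm receives independent samples of $(X,Y)$.

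The loss $\ell(y,a)$ takes values in $[0,1]$. We assume that an action minimizing $\sum_yp_y\ell(y,a)$ can be computed in polynomial time for any $p\ge0$. Let $\mathcal H_S$ be the members of $\mathcal H$ that depend only on $x_S$, and put
$$L(h)=\mathbb E\,\ell(Y,h(X)),\qquad \mathrm{OPT}(S)=\inf_{h\in\mathcal H_S}L(h),\qquad \mathrm{OPT}_q=\min_{|S|\le q}\mathrm{OPT}(S).$$
Logarithms are natural, and $C$ denotes an absolute constant whose value may change. We write $\mathrm{Hel}(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Assumption 2.1** (He et al., 2024). *For all disjoint $A,B\subseteq V$, we have $I(X_A;X_B\mid Y)\le\epsilon$.*

Our algorithms do not need to know $\epsilon$.

### 2.1 Pair Learners

For $T:\mathcal X\to[0,1]$ and $z\in\mathcal X$, the *section* $T_{i,z}(x_i)=T(x_i,z_{-i})$ freezes every modality except the $i$-th. Let $\mathcal C_{y,i,z}$ consist of the constant $1$ and the sections at $(i,z)$ of the functions $\ell(y,h(\cdot))$, $h\in\mathcal H$.

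**Definition 2.1.** *A pair learner with size parameter $d$ receives $y$, indices $i\ne j$, points $z,z'$, and numbers $\gamma,\beta>0$. It also receives $\mathrm{poly}(d,1/\gamma,1/\beta)$ independent examples from an arbitrary law on triples $(x_i,x_j,b)$ with $|b|\le1$. It returns $\phi:\mathcal X_i\times\mathcal X_j\to[-1,1]$. If*
$$|\mathbb E[b\,c(x_i)c'(x_j)]|\ge\gamma\quad\text{for some }c\in\mathcal C_{y,i,z},\ c'\in\mathcal C_{y,j,z'},$$
*then $\mathbb E[b\phi]\ge1/\mathrm{poly}(d,1/\gamma)$ with probability at least $1-\beta$.*

This is agnostic weak learning on two modalities. Fixing $x_j$ and taking $c'=1$ gives a weak learner on one modality.

Below, "polynomial" means polynomial in $n,d,K,1/\delta$. Running time counts arithmetic operations, learner calls, and evaluations of the learner's answers.

**Proposition 2.1.**

1. *If every $\mathcal C_{y,i,z}$ has pseudo-dimension at most $d$ and satisfies the usual measurability conditions, a pair learner exists, though it may be slow.*
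2. *If $|\mathcal X_i|\le d$ for all $i$, the class of all predictors has a polynomial-time pair learner.*
3. *Let $\Phi_i:\mathcal X_i\to\mathbb R^d$ be given features of polynomial bit length. Let $\mathcal H$ consist of the tensor fusion models $\langle W,\bigotimes_i(1,\Phi_i(x_i))\rangle$ that map $\mathcal X$ into $[0,1]$. For squared loss with labels in $[0,1]$, there is a polynomial-time pair learner.*

### 2.2 Models and Product Rules

A *model* $R$ consists of a prior $\hat\pi$, sampleable laws $\mu_i$ on $\mathcal X_i$, and *scores* $r_{y,i}:\mathcal X_i\to[0,K]$ with $Z_{y,i}=\mathbb E_{\mu_i}r_{y,i}\ge1/2$. Under $R$, the modalities are independent given $Y=y$, with laws $R_{y,i}=r_{y,i}\mu_i/Z_{y,i}$. We write $L_R$ for risk under $R$, and $L_R^*(S)$ for the Bayes risk under $R$ given $X_S$.

The *product rule* on $S$ is the late-fusion predictor
$$\hat h_S(x)\in\arg\min_a\sum_y\hat\pi_y\,\ell(y,a)\prod_{i\in S}r_{y,i}(x_i).$$
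A *selector* is any procedure that takes a model, and possibly fresh data, and returns a subset of $V$.

## 3. Theoretical Framework

We first reweight each class so that the product of its marginals becomes a faithful substitute for it. We then fit scores to the reweighted marginals. All proofs are in the appendices.

### 3.1 Reweighting a Class

Let $\eta_y$ be the infimum of $\mathrm{Hel}(P_y,Q)$ over product laws $Q$, and let $\eta=\sum_y\pi_y\eta_y$.

**Proposition 3.1.** *Under Assumption 2.1, $\eta\le4\sqrt\epsilon$.*

The nearby product law is unknown and may be far from the product of the marginals of $P_y$. We look for it through a symmetry of all product laws: two independent samples can exchange any set of coordinates without changing their joint law.

Fix a class and write $P=P_y$. A *state* is a pair $(w,D)$ of symmetric functions of $\omega=(x,x')\in\mathcal X^2$, where $w$ is real and $D=(D_{ij})_{i<j}$, such that pointwise
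$$\|D\|_2\le10w,\qquad w\le1. \tag{1}$$
We regard states as vectors in $L^2(P^2)$, where $P^2=P\otimes P$. A state defines
$$\bar w(x)=\mathbb E_{x'\sim P}\,w(x,x'),\qquad \tilde P=\frac{\bar w\,P}{\mathbb E\bar w},\qquad N=\bigotimes_i\tilde P_i .$$
For bounded $\phi$ on $\mathcal X_i\times\mathcal X_j$, put
$$\partial_{ij}\phi(\omega)=\phi(x_i,x_j)-\phi(x_i',x_j)-\phi(x_i,x_j')+\phi(x_i',x_j'),$$
$$\rho_{ij}(\phi)=\mathbb E_{P^2}[(w-D_{ij})\,\partial_{ij}\phi].$$
Small residuals $\rho_{ij}$ mean that the bounded field $D$ accounts for the pairwise dependence that survives reweighting.

**Proposition 3.2.** *There is an absolute constant $C_0\ge1$ with the following property. For every product law $Q$, there is a state $u^*=(w^*,D^*)$ such that all its residuals vanish, $w^*(x,x')\le12\bar w^*(x)$ everywhere, and $\|u^*-(1,0)\|\le C_0\mathrm{Hel}(P,Q)$.*

These conditions are convex, so projected gradient steps can enforce them approximately. We now specify which residuals must be checked. For $t\in[0,1]$, let
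$$\nu_{\omega,t}=\bigotimes_i\Big[(1-t)\frac{\delta_{x_i}+\delta_{x_i'}}2+t\tilde P_i\Big].$$
Draw $\omega\sim P^2$ and a uniform $t$, and then draw $z,z'$ independently from $\nu_{\omega,t}$. Consider the conditions
$$\mathbb E_{P^2}\big(w(x,x')-12\bar w(x)\big)_+\le n^{-2}, \tag{2}$$
$$\mathbb E_{z,z'}\big|\rho_{ij}(T_{i,z}\otimes T_{j,z'})\big|\le n^{-2}\quad\text{for all }i<j. \tag{3}$$

**Proposition 3.3.** *Let $\theta\le1/50$. Suppose that $\mathrm{Hel}(P,Q)\le\theta$ for a product law $Q$, and that a state satisfies $\|1-w\|\le\theta$ and (2). Then every $T:\mathcal X\to[0,1]$ satisfying (3) has*
$$|\mathbb E_PT-\mathbb E_NT|\le C\theta .$$

This is the central step. The function $T$ may involve interactions of every order, yet checks on pairs of its sections control it with an error independent of $n$. Neither check refers to $Q$.

### 3.2 The Simulation Theorem

Given a state for each class, let $\mu_i=K^{-1}\sum_y\tilde P_{y,i}$. The error of a score on a function $\phi$ is
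$$e_{y,i}(\phi)=\mathbb E_{\tilde P_{y,i}}\phi-\mathbb E_{\mu_i}[r_{y,i}\phi].$$
An *audit* either certifies a condition or returns a direction in which to correct it. Appendix A implements the audits. The step size $\alpha$ is an inverse-polynomial lower bound on their margins.

**Algorithm 1: Selection in a Simulated Model**

Estimate the prior and discard rare classes. Set $\gamma=\delta/(4n)$, every state to $(1,0)$, and every score to $1$. Repeat the following round. The first failed audit triggers an update and starts a new round.

1. For all $y,i$, audit $|e_{y,i}(1)|\le\gamma$.
2. Run the selector on the current model $R$ to obtain $S$. Let $\mathcal F_y=\{\ell(y,h(\cdot)):h\in\mathcal H\cup\{\hat h_S\}\}$.
3. For all $y,i$, audit $\mathbb E_z|e_{y,i}(T_{i,z})|\le\gamma$ for all $T\in\mathcal F_y$, where $z\sim\bigotimes_{j<i}R_{y,j}\otimes\bigotimes_{j\ge i}\tilde P_{y,j}$.
4. For each class that has not been abandoned, audit (2), and audit (3) for all $T\in\mathcal F_y$.
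5. Return $R$, $S$ and $\hat h_S$.

*Score update.* A failure in step 1 or 3 supplies $\phi$ with $|\phi|\le1$ and $e_{y,i}(\phi)\ge\alpha$. Replace $r_{y,i}$ by $r_{y,i}+\alpha\phi$, clipped to $[0,K]$.

*State update.* A failure in step 4 supplies a direction $a$. Subtract $\alpha a$ from the state, project pointwise onto (1), and reset all scores to $1$.

*Abandonment.* After a state update, estimate $\mathbb Ew$ to within $0.1$. If the estimate is below $0.7$, or the class has had $\lceil\alpha^{-2}\rceil$ state updates, abandon the class and fix its state at $(1,0)$.

**Theorem 3.1.** *Let $\mathcal H$ have a pair learner, and let $\delta\in(0,1/2]$. For every distribution of $(X,Y)$, the following holds with probability at least $1-\delta$. Algorithm 1 stops after polynomially many samples, steps and selector calls, and its output satisfies*
$$|L(h)-L_R(h)|\le C\eta+\delta\quad\text{for all }h\in\mathcal H\cup\{\hat h_S\}, \tag{4}$$
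$$L_R(\hat h_{S'})\le L_R^*(S')+\delta\quad\text{for all }S'\subseteq V. \tag{5}$$
*Under Assumption 2.1, the error in (4) is at most $C\sqrt\epsilon+\delta$.*

The case $K=1$ gives a statement about uniform estimation. The *linear VC dimension* of a family of events is the largest size of a shattered set whose points differ in only one fixed coordinate (Holzman et al., 2026).

**Corollary 3.1.** *Let $P$ be within Hellinger distance $\eta$ of a product law. For a suitably measurable family of events with linear VC dimension $d$, all their probabilities can be estimated within $C\eta+\delta$ from $\mathrm{poly}(n,d,1/\delta)$ samples, with probability at least $1-\delta$.*

## 4. Modality Selection via Simulation

Theorem 3.1 leaves an explicit selection problem with exactly conditionally independent modalities. We solve it for classification and then for regression.

### 4.1 Classification

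**Theorem 4.1.** *Let $K\ge2$. Suppose that Assumption 2.1 holds and $\mathcal H$ has a pair learner. Put $\xi=C\sqrt\epsilon+\delta$. Each of the following can be obtained with probability at least $1-\delta$ from polynomially many samples and learner calls.*

- *(a) For a given $S$, a product rule with $L(\hat h_S)\le\mathrm{OPT}(S)+\xi$, in polynomial time.*
- *(b) A set with $|S|\le q$ and a product rule with*
$$L(\hat h_S)\le\mathrm{OPT}_q+\xi, \tag{6}$$
*in time $n^{O(q)}$ times a polynomial. For each fixed $K$ and $\delta$, a variant achieves this with time and sample size polynomial in $n$ and $d$.*
- *(c) A set with $|S|\le Cq\log K/\delta^2$ and a product rule satisfying (6), in polynomial time.*
- *(d) One family of scores for which the inequality in (a) holds for every $S\subseteq V$, in time $2^n$ times a polynomial.*

For binary labels and squared loss, part (a) and Proposition 2.1 give an algorithm that needs no oracle. It competes with all bounded tensor fusion models on $S$ in time $\mathrm{poly}(n,d,1/\delta)$, although they have $(d+1)^{|S|}$ parameters.

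We also recover the greedy guarantee for the class-dependent utility of He et al. (2024). This utility is $f_u(S)=L_0-\mathrm{OPT}(S)$, where $L_0$ is the risk of the best constant action.

**Corollary 4.1.** *Consider cross-entropy loss on probability vectors with entries at least $e^{-B}$, where $B\ge\log(K/\delta)$. Suppose that Assumption 2.1 holds, and that $\mathcal H$ contains the constant predictors and has a pair learner for $\ell/B$. In polynomial time, with probability at least $1-\delta$, one can find $|S|\le q$ and a product rule with*
$$L_0-L(\hat h_S)\ge(1-1/e)\max_{|S'|\le q}f_u(S')-CB(\sqrt\epsilon+\delta).$$

For Bayes predictors and small $q$, the term $q\epsilon$ of He et al. is smaller. Corollary 4.1 applies to restricted classes and finite samples, and its error is independent of $q$.

### 4.2 Regression

The polynomial dependence on $K$ allows a fine quantization of a real target.

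**Corollary 4.2.** *Let targets and predictions lie in $[0,1]$, with squared loss. Suppose that Assumption 2.1 holds, that $\mathcal H$ has a pair learner, and that $\mathrm{KL}(P_y\|P_{y'})\le\Lambda|y-y'|$ for a known $\Lambda$. Then Theorem 4.1 holds with $K=\lceil C(1+\Lambda)/\delta^2\rceil$.*

**Remark.** The regression result of He et al. assumes Gaussian features and a linear regression function, and it selects rotated features. Corollary 4.2 replaces these assumptions by approximate conditional independence and smoothness, and it selects the original modalities.

## 5. Limits of Modality Selection

Both lower bounds use binary labels, zero-one loss and $q=n$. The first allows unlimited computation, so it also covers learners on any number of modalities.

**Theorem 5.1.** *Let $\mathcal X=\{0,1\}^n$, let $\mathcal H$ contain all classifiers, and let $\epsilon\in(0,1]$. Every algorithm using at most $2^{n-1}$ samples has expected risk at least $\mathrm{OPT}_n+\sqrt\epsilon/4$ on some distribution satisfying Assumption 2.1.*

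Single-modality learners are enough when $q\epsilon$ is small.

**Proposition 5.1.** *Under Assumption 2.1, Theorem 4.1(b) holds with only single-modality weak learners if $\xi$ is replaced by $C\sqrt{q\epsilon}+\delta$.*

They can fail once $q\epsilon$ is of order $\log q$. An *exact unimodal oracle* receives $i$ and a finite list of examples $(x_i,b)$. It returns a section of a member of $\mathcal H$ in modality $i$ that maximizes the empirical correlation with $b$.

**Theorem 5.2.** *For all $n\ge10$ and $d\ge1$, there is a family of instances with $\epsilon\le3\log n/n$, section classes of VC dimension at most $d+2$, and $\mathrm{OPT}_n\le0.01$, for which the following holds. Suppose an algorithm accesses $\mathcal H$ only through an exact unimodal oracle, and uses at most $2^d/(200n)$ samples and calls. Then its expected risk is at least $0.49$ on some instance.*

## 6. Related Work

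**Modality Selection.** Krause and Guestrin (2005) showed that information gain is submodular under conditional independence. Cheng et al. (2022) and He et al. (2024) treated Assumption 2.1. These are population guarantees for Bayes predictors. For a restricted class, the cross-entropy utility is the usable information of Xu et al. (2020).

**Simulation and Multicalibration.** Our score updates follow the boosting argument of Trevisan et al. (2009) and Hébert-Johnson et al. (2018). Auditing a simulator against its own decisions comes from outcome indistinguishability (Dwork et al., 2021; Gopalan et al., 2023). The closest results are those of Marcussen et al. (2025) and Dwork and Tankala (2025), who characterize the efficient distinguishability of two exact product distributions. At $\epsilon=0$, our simulation argument is an adaptation of theirs. Theorem 5.2 shows that no black-box procedure working one coordinate at a time gives an error that vanishes with $\epsilon$ uniformly in $n$.

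**Learning in Product Spaces.** Low-complexity sections give polynomial sample bounds under exact independence (Cai and Daskalakis, 2017; Livni and Mansour, 2019). Holzman et al. (2026) cover dependent laws, including those of bounded total correlation. Their error tends to zero, but their sample bound for dependent laws grows as $\exp(\Theta(n\log n))$. Corollary 3.1 gives a polynomial bound with an error floor of $O(\eta)$. Theorem 5.1 shows that, for learning, such a floor is unavoidable at subexponential sample sizes.

**Robust Statistics.** Reweighting data until second moments are controlled is a central idea of Diakonikolas et al. (2016). They, and Arulandu et al. (2025) with near-optimal error, robustly learn binary product distributions. Our coordinates are arbitrary spaces whose laws need not be learnable in total variation, and we reach the tests only through a weak learner. To our knowledge, Propositions 3.2 and 3.3 and the resulting reduction are new.

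**Supporting Tools.** Proposition 3.1 is a classical counterpart of the product test of Harrow and Montanaro (2013). We prove it by conditioning, in the spirit of Raghavendra and Tan (2012). Our selectors use the greedy analysis of Nemhauser et al. (1978) and dynamic programming over transforms, as in Li and Deshpande (2011). We claim no novelty for these tools.

## 7. Conclusion

Under approximate conditional independence and bounded loss, agnostic multimodal learning and modality selection reduce to weak learning on pairs, followed by selection in an explicit naive Bayes model. The error has the optimal order $\sqrt\epsilon$, and pairs cannot be replaced by single modalities in a black-box reduction. Making the reduction practical, and improving the rate for strongly convex losses, remain open.

## Appendix A. Preliminary

We use the standard facts that $\mathrm{Hel}$ is a metric, that $\mathrm{TV}\le\mathrm{Hel}$ and $\mathrm{Hel}^2\le\mathrm{KL}$, and that $\mathrm{Hel}^2$ is subadditive over products.

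**Lemma A.1.** *Let $\theta=\mathrm{Hel}(P,Q)$.*

1. *If $\theta\le1/2$ and $G$ is bounded, then $|\mathbb E_PG-\mathbb E_QG|\le2\theta(\sqrt{\mathrm{Var}_PG}+\sqrt{\mathrm{Var}_QG})$.*
2. *Let $\lambda\in[0,\infty]$ be the density ratio of $P$ to $Q$, and let $\Gamma=\{1/2\le\lambda\le2\}$. Then $P(\Gamma^c)$, $Q(\Gamma^c)$ and $\mathbb E_Q[1_\Gamma(\lambda-1)^2]$ are each at most $12\theta^2$.*

**Proof** Let $p,p'$ be the densities. Let $\Delta$ be the difference of the means and $m$ their midpoint. By Cauchy–Schwarz,
$$|\Delta|=\Big|\int(G-m)(\sqrt p+\sqrt{p'})(\sqrt p-\sqrt{p'})\Big|\le\theta\big(\sqrt{\mathrm{Var}_PG}+\sqrt{\mathrm{Var}_QG}+|\Delta|\big).$$
This gives part 1. For part 2, off $\Gamma$ we have $\max(p,p')\le12(\sqrt p-\sqrt{p'})^2$. On $\Gamma$ we have $(p-p')^2/p'\le6(\sqrt p-\sqrt{p'})^2$. ■

**Lemma A.2.** *In a Hilbert space, let $\Pi$ project onto a closed convex set containing $u^*$. If $\|a\|\le1$ and $\langle u-u^*,a\rangle\ge\alpha$, then $\|\Pi(u-\alpha a)-u^*\|^2\le\|u-u^*\|^2-\alpha^2$.*

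**Proof** Use that $\Pi$ is nonexpansive, and expand the square. ■

**Lemma A.3.** *Let $J(\phi)=M\,\mathbb E[b\phi(x_i,x_j)]$, where $M\ge1$, $|b|\le1$, and the examples are sampleable. Let $(z,z')$ have a sampleable law. In $\mathrm{poly}(d,M,1/\tau,1/\beta)$ steps and evaluations, with failure probability at most $\beta$, one can either*

- *certify that $\mathbb E|J(T_{i,z}\otimes T_{j,z'})|\le\tau$ for every $T\in\mathcal F_y$, or*
- *find $\phi$ with $|\phi|\le1$ and $J(\phi)\ge1/\mathrm{poly}(d,M,1/\tau)$.*

*The analogous statement holds for one modality.*

**Proof** Draw $\lceil(2M/\tau)\log(3/\beta)\rceil$ pairs $(z,z')$. For each, call the learner with threshold $\tau/(2M)$. The candidates are its answers, together with $\pm T_{i,z}\otimes T_{j,z'}$ for the explicit function $T=\ell(y,\hat h_S)$.

Let $\alpha_1$ be the smaller of $\tau/2$ and the learner's guaranteed advantage. Estimate $J$ on every candidate within $\alpha_1/4$ using fresh examples. Return a candidate whose estimate is at least $\alpha_1/2$, and certify if there is none. A returned candidate has $J\ge\alpha_1/4$.

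Suppose some $T$ violates the condition. Since $|J|\le M$, each draw has $|J(T_{i,z}\otimes T_{j,z'})|>\tau/2$ with probability at least $\tau/(2M)$. With the required probability, some candidate then has $J\ge\alpha_1$, and we do not certify. ■

**Lemma A.4.** *With $\mathrm{poly}(n,1/\beta)$ samples and evaluations of $w$, and failure probability at most $\beta$, one can either certify (2) or find a symmetric $a$ with $|a|\le1$ and $\mathbb E[(w-w^*)a]\ge1/(48n^2)$. Here $w^*$ is as in Proposition 3.2.*

**Proof** Let $\tau=1/(200n^2)$. Average $w(x,\cdot)$ over a stored fresh sample to obtain $\hat w(x)$ with $\mathbb E|\hat w-\bar w|\le\tau$. By Markov's inequality, a sample of size $O((\tau\beta)^{-2})$ suffices. Let $\chi(x,x')=1\{w(x,x')>12\hat w(x)\}$. In the same way, obtain $\hat\chi(x)$ within $\tau$ of $\mathbb E_{x'}\chi(x,x')$ in $L^1(P)$.

Estimate $v=\mathbb E(w-12\hat w)_+$ within $\tau$. If the estimate is at most $1/(2n^2)$, the left side of (2) is at most $1/(2n^2)+13\tau$, and we certify.

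Otherwise put $a_0=\chi-12\hat\chi(x)$. For every $w'$ with values in $[0,1]$,
$$\big|\mathbb E[w'a_0]-\mathbb E[\chi\,(w'-12\bar w')]\big|\le12\tau .$$
Hence $\mathbb E[w^*a_0]\le12\tau$ and $\mathbb E[wa_0]\ge v-24\tau$. The difference is at least $1/(2n^2)-37\tau\ge1/(4n^2)$. Take $a=(a_0(x,x')+a_0(x',x))/24$. ■

## Appendix B. Proofs for Main Text

### Proof of Proposition 2.1

We use uniform convergence for bounded classes of finite pseudo-dimension (Anthony and Bartlett, 1999).

For part 1, covering numbers multiply under products of bounded functions. So $\mathrm{poly}(d,1/\gamma,\log(1/\beta))$ examples estimate every $\mathbb E[bcc']$ within $\gamma/4$. The empirical maximizer among the functions $\pm cc'$ has correlation at least $\gamma/2$.

In parts 2 and 3, all products $cc'$ lie in a known linear space of dimension at most $(d+1)^4$. In part 3 this is because each section of $(y-h)^2$ is quadratic in $\Phi_i$. By linear programming, maximize the empirical correlation over this space subject to $|\phi|\le1$ on the sample. Return $\phi$ clipped to $[-1,1]$. The functions $\pm cc'$ are feasible, and clipping does not increase pseudo-dimension. The correlation is therefore $\Omega(\gamma)$, even after rounding the labels $b$ to precision $\gamma/100$. ■

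### Proof of Proposition 3.1

Fix a class, and compute information under $P=P_y$. Give the indices independent uniform marks in $[0,1]$. Let $A$ contain those with mark at most $1/2$, and let $B=V\setminus A$, ordered by mark. Put $\kappa_y=\mathbb E\,I(X_A;X_B)$. Assumption 2.1 gives $\sum_y\pi_y\kappa_y\le\epsilon$.

Let $\mathrm{TC}=\mathbb E_{x_A}\mathrm{KL}(P_{B|x_A}\|\bigotimes_{i\in B}P_{i|x_A})$. By the chain rule,
$$\mathrm{TC}=\sum_{i\in B}\big[I(X_i;X_{A\cup B_{<i}})-I(X_i;X_A)\big],$$
$$I(X_A;X_B)=\sum_{i\in B}\big[I(X_i;X_{A\cup B_{<i}})-I(X_i;X_{B_{<i}})\big].$$
Suppose $i$ has mark $1/2+s$. Then $A$ and $B_{<i}$ are random subsets of $V\setminus\{i\}$ with inclusion probabilities $1/2$ and $s\le1/2$. Monotonicity of information gives $\mathbb E\,\mathrm{TC}\le\kappa_y$.

Write $\mathrm{dist}$ for the Hellinger distance to the set of product laws. Passing through $P_{B|x_A}$ and averaging over $x_A$ gives
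$$\mathrm{dist}(P_B)^2\le2I(X_A;X_B)+2\,\mathrm{TC}.$$
So $\mathbb E\,\mathrm{dist}(P_B)^2\le4\kappa_y$, and the same holds for $A$ by symmetry. Passing through $P_A\otimes P_B$,
$$\eta_y\le\sqrt{I(X_A;X_B)}+\sqrt{\mathrm{dist}(P_A)^2+\mathrm{dist}(P_B)^2}.$$
Taking expectations gives $\eta_y\le(1+\sqrt8)\sqrt{\kappa_y}$. Jensen's inequality over $y$ completes the proof. ■

### Proof of Proposition 3.2

Let $\theta=\mathrm{Hel}(P,Q)$, and take $\lambda,\Gamma$ from Lemma A.1. For $s\in\{\pm1\}^n$, let $s\omega$ exchange $x_i$ and $x_i'$ wherever $s_i=-1$. These maps preserve $Q^2$.

*Step 1: a set with no sparse row, column or orbit.* Let $E_1,E_2,E_3$ be the conditional expectations under $Q^2$ that average over $x'$, over $x$, and over a uniform $s$. Starting from $A_0=\Gamma^2$, define
$$B_{k,t}=\{E_k1_{A_t}<1/6\},\qquad A_{t+1}=A_t\setminus\bigcup_{k=1}^3B_{k,t},\qquad A=\bigcap_tA_t .$$
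The sets $B_{k,t}$ increase with $t$, and $A_t$ is disjoint from $B_{k,t-1}$, where $B_{k,-1}=\emptyset$. Therefore
$$Q^2(A_t\cap B_{k,t})\le\tfrac16Q^2(B_{k,t}\setminus B_{k,t-1}).$$
Every $B_{k,t}$ lies in $A^c$. Summing over $k$ and $t$ gives $Q^2(A^c)\le Q^2(A_0^c)+\frac12Q^2(A^c)$. Hence $Q^2(A^c)\le C\theta^2$, and
$$P^2(A^c)\le P^2(A_0^c)+4Q^2(A^c)\le C\theta^2.$$
The set $A$ is symmetric. By dominated convergence, $E_k1_A\ge1/6$ on $A$ for each $k$.

*Step 2: the state.* Let $m(\omega)=\lambda(x)\lambda(x')$ on $A$, and let $m=0$ elsewhere. Then $1_AP^2=mQ^2$ and $1/4\le m\le4$ on $A$. Lemma A.1 and Step 1 give $\mathbb E_{Q^2}(m-1)^2\le C\theta^2$. Also $E_3m\ge1/24$ on $A$. Define
$$w^*=1_A,\qquad D^*_{ij}(\omega)=1_A(\omega)\,\frac{\mathbb E_s[s_is_j\,m(s\omega)]}{E_3m(\omega)} .$$
Both functions are symmetric.

The characters $s_is_j$ are orthonormal and orthogonal to constants. On $A$, Bessel's inequality thus gives
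$$\|D^*\|_2^2\le\frac{E_3(m^2)}{(E_3m)^2}\le\frac4{E_3m}\le96,\qquad \|D^*\|_2^2\le24^2E_3\big((m-1)^2\big).$$
The first bound proves (1). The second, together with $P^2\le4Q^2$ on $A$, gives
$$\|u^*-(1,0)\|^2=P^2(A^c)+\mathbb E_{P^2}\|D^*\|_2^2\le C\theta^2.$$

*Step 3: the constraints.* If $(x,x')\in A$, the row of $A$ at $x$ lies in $\Gamma$ and has $Q$-measure at least $1/6$. So $\bar w^*(x)\ge1/12$.

Let $F=\partial_{ij}\phi$. Since $F(s\omega)=s_is_jF(\omega)$, we have $D_{ij}^*F=1_AE_3(mF)/E_3m$. The ratio, taken to be zero when $E_3m=0$, is constant on orbits. Consequently
$$\mathbb E_{P^2}[D^*_{ij}F]=\mathbb E_{Q^2}\Big[m\frac{E_3(mF)}{E_3m}\Big]=\mathbb E_{Q^2}[mF]=\mathbb E_{P^2}[w^*F].$$
All residuals therefore vanish. ■

### Proof of Proposition 3.3

We have $\|1-\sqrt{\bar w}\|_{L^2(P)}\le\|1-\bar w\|_{L^2(P)}\le\theta$. Normalizing $\sqrt{\bar w}$ moves it by at most $\theta$. Hence $\mathrm{Hel}(\tilde P,Q)\le3\theta\le1/4$. Also $\mathbb E\bar w\ge1/2$.

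*Step 1: additive functions.* For functions $g_i:\mathcal X_i\to[0,1]$, put
$$G=\sum_ig_i,\qquad v=\sum_i\mathrm{Var}_{\tilde P}\,g_i,\qquad \varrho=\sum_{i<j}|\rho_{ij}(g_i\otimes g_j)|.$$
We claim that
$$|\mathbb E_{\tilde P}G-\mathbb E_QG|\le C\theta\sqrt{1+v+\varrho}. \tag{7}$$
By Lemma A.1, it suffices to bound the variance of $G$ under both laws by $C(1+v+\varrho)$.

Let $W=\sum_i(g_i-\mathbb E_{\tilde P}g_i)^2$ and $u=\mathbb E_QW$. Independence and boundedness give $\mathrm{Var}_QG\le u$ and $\mathrm{Var}_QW\le u$. If $u\ge16$, Chebyshev's inequality gives $Q(W\ge u/2)\ge3/4$. Then $\tilde P(W\ge u/2)\ge1/2$, so $v\ge u/4$. In all cases,
$$\mathrm{Var}_QG\le\sigma^2:=16+4v .$$

Next let $\Delta_i=g_i(x_i)-g_i(x_i')$, so that $\partial_{ij}(g_i\otimes g_j)=\Delta_i\Delta_j$. By (1), $|\sum_{i<j}D_{ij}\Delta_i\Delta_j|\le10w\sum_i\Delta_i^2$. Symmetry of $w$ gives $\mathbb E[w\sum_i\Delta_i^2]\le4v$. Expanding the square,
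$$\mathbb E\big[w\,(G(x)-G(x'))^2\big]\le21\,\mathbb E\Big[w\sum_i\Delta_i^2\Big]+2\varrho\le84v+2\varrho. \tag{8}$$

Let $G_0=G-\mathbb E_QG$ and $B=\{|G_0|>7\sigma\}$. Then $P(B)\le1/49+\theta\le1/24$. We split $M=\mathbb E[w\,G_0(x)^2]=\mathbb E_P[\bar wG_0^2]$ according to $x'$.

- By (2) and $|G_0|\le n$, the part with $x'\in B$ is at most $12P(B)M+1\le M/2+1$.
- By (8), the part with $x'\notin B$ is at most $2(84v+2\varrho)+98\sigma^2$.

Thus $\mathrm{Var}_{\tilde P}G\le2M\le C(1+v+\varrho)$, which proves (7).

*Step 2: interpolation.* Let $g_i^{\omega,t}=\mathbb E_{z\sim\nu_{\omega,t}}T_{i,z}$, and define
$$\Psi(\omega)=\int_0^1\sum_i\big(\mathbb E_{\tilde P_i}-\mathbb E_{Q_i}\big)g_i^{\omega,t}\,dt .$$
Under the product law $\nu_{\omega,t}$, the function $g_i^{\omega,t}$ is the conditional mean of $T$ given coordinate $i$. The variances of these functions therefore sum to at most $\mathrm{Var}\,T\le1/4$. The $i$-th factor of $\nu_{\omega,t}$ dominates $t\tilde P_i$, so these functions have $v\le1/(4t)$.

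By bilinearity and (3), their $\varrho$ has mean at most $1$ over $\omega\sim P^2$ and uniform $t$. Since $t^{-1/2}$ is integrable, (7) yields
$$\mathbb E_{P^2}|\Psi|\le C\theta. \tag{9}$$

Let $U_t(\omega)=\mathbb E_{\nu_{\omega,t}}T$. Let $\mathsf E_i$ average $(x_i,x_i')$ under $Q_i^2$, and put $\mathcal L=\sum_i(\mathrm{Id}-\mathsf E_i)$. Abbreviate $g_i=g_i^{\omega,t}$ and $\bar g_i=(g_i(x_i)+g_i(x_i'))/2$. The function $g_i$ does not depend on the $i$-th pair of coordinates of $\omega$, so
$$\frac{d}{dt}U_t=\sum_i(\mathbb E_{\tilde P_i}g_i-\bar g_i),\qquad \mathcal LU_t=(1-t)\sum_i(\bar g_i-\mathbb E_{Q_i}g_i).$$
It follows that
$$\Psi=U_1-U_0+\int_0^1\frac{\mathcal LU_t}{1-t}\,dt. \tag{10}$$
Here $U_1=\mathbb E_NT$, $\mathbb E_{Q^2}U_0=\mathbb E_QT$ and $\mathbb E_{Q^2}\mathcal LU_t=0$. Hence $\mathbb E_{Q^2}\Psi=\mathbb E_NT-\mathbb E_QT$.

*Step 3: a second moment bound under $Q^2$.* Fix $t\in(0,1)$, and let $m_i=(1-t)Q_i+t\tilde P_i$. Define $\mathsf A_i:L^2(m_i)\to L^2(Q_i^2)$ by
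$$\mathsf A_if=(1-t)\frac{f(x_i)+f(x_i')}2+t\,\mathbb E_{\tilde P_i}f .$$
This operator preserves constants and means. For $f$ of mean zero,
$$\|\mathsf A_if\|^2=\tfrac12(1-t)^2\,\mathrm{Var}_{Q_i}f\le\kappa^2\|f\|^2,\qquad \kappa=\sqrt{(1-t)/2}.$$

Take the orthogonal Hoeffding decomposition $T=\sum_{J\subseteq V}T_J$ under $\bigotimes_im_i$ (Efron and Stein, 1981). Since $U_t=(\bigotimes_i\mathsf A_i)T$, the $J$-component of $U_t$ under $Q^2$ has norm at most $\kappa^{|J|}\|T_J\|$. The operator $\mathcal L$ multiplies this component by $|J|$. As $\kappa\le2^{-1/2}$ and $\|T\|\le1$,
$$\|\mathcal LU_t\|_{L^2(Q^2)}\le\max_{j\ge1}j\kappa^j\le2\sqrt{1-t}.$$
By (10), $\|\Psi\|_{L^2(Q^2)}\le5$.

*Step 4: conclusion.* Take $\Gamma$ from Lemma A.1. On $\Gamma^2$ we have $Q^2\le4P^2$, and its complement has $Q^2$-measure at most $24\theta^2$. By (9) and Cauchy–Schwarz,
$$|\mathbb E_NT-\mathbb E_QT|\le4\,\mathbb E_{P^2}|\Psi|+5\sqrt{24}\,\theta\le C\theta .$$
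Finally, $|\mathbb E_PT-\mathbb E_QT|\le\theta$. ■

### Proof of Theorem 3.1

*The prior.* Estimate each $\pi_y$ within $\delta/(16K)$ by its empirical frequency. Discard classes with frequency below $\delta/(8K)$ and renormalize. Then $\|\hat\pi-\pi\|_1\le\delta/2$, and each retained $P_y$ can be sampled at polynomial cost. From now on $K$ counts the retained classes.

The abandonment rule keeps $\mathbb Ew\ge0.6$. Step 1 ensures $|Z_{y,i}-1|=|e_{y,i}(1)|\le\gamma$. So every law used by the algorithm can be sampled at polynomial cost by rejection.

*The audits.* For steps 1 and 3, draw a uniform $y'$ and $x_i\sim\tilde P_{y',i}$, and set $b=1\{y'=y\}-r_{y,i}(x_i)/K$. Then $e_{y,i}(\phi)=K\,\mathbb E[b\phi]$. Step 3 is Lemma A.3. In step 1, estimate $e_{y,i}(1)$ within $\gamma/4$, and return $\phi=\pm1$ if the estimate exceeds $\gamma/2$ in absolute value.

For (3), draw $\omega\sim P_y^2$ and a uniform $s$. Present coordinates $i,j$ of the first component of $s\omega$, with label $b=s_is_j(w-D_{ij})(\omega)/11$. Then $\rho_{ij}(\phi)=44\,\mathbb E[b\phi]$, and Lemma A.3 applies.

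If it returns $\phi$, let $a$ have $w$-component $\partial_{ij}\phi/6$ and $D_{ij}$-component $-\partial_{ij}\phi/6$, with all other components zero. This direction is symmetric and has norm at most $1$. For the current state $u$ and the state $u^*$ of Proposition 3.2, we have $\langle u-u^*,a\rangle=\rho_{ij}(\phi)/6$. For (2), use the direction of Lemma A.4 as the $w$-component.

Let $\alpha$ be a common inverse-polynomial lower bound on these margins. Every audit uses fresh randomness. We bound their number below, so a union bound lets us assume that all audits and estimates are correct.

*Termination.* There are at most $K\lceil\alpha^{-2}\rceil$ state updates. Between two of them, the density $r^*=d\tilde P_{y,i}/d\mu_i\in[0,K]$ is fixed, and $e_{y,i}(\phi)=\langle r^*-r_{y,i},\phi\rangle$ in $L^2(\mu_i)$. By Lemma A.2, each score is updated at most $K^2/\alpha^2$ times in such a period.

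*Evaluation.* A section of $\ell(y,\hat h_S)$ in modality $i$ is determined by the $K$ current scores of $x_i$ and $K$ stored numbers. So scores can be evaluated by replaying their updates. To evaluate a state at $(x,x')$, replay its updates on the table of all pairs formed from $x$, $x'$ and the samples stored by Lemma A.4. Both computations take polynomial time.

*From $P_y$ to $N_y$.* Choose a product law $Q_y$ with $\mathrm{Hel}(P_y,Q_y)\le2\eta_y$. This is possible also when $\eta_y=0$, because product laws form a closed set. Put $\theta_y=2C_0\mathrm{Hel}(P_y,Q_y)$.

Suppose $\theta_y\le1/50$. The initial distance to $u^*$ is at most $\theta_y/2$, and each update lowers its square by at least $\alpha^2$. So $\|1-w\|\le\theta_y$ throughout, and the class is never abandoned. At termination, Proposition 3.3 gives
$$|\mathbb E_{P_y}T-\mathbb E_{N_y}T|\le C\eta_y\quad\text{for all }T\in\mathcal F_y .$$
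If $\theta_y>1/50$, the same inequality is trivial for a large enough $C$.

*From $N_y$ to $R_y$.* For $\phi$ with values in $[0,1]$,
$$|\mathbb E_{\tilde P_{y,i}}\phi-\mathbb E_{R_{y,i}}\phi|\le|e_{y,i}(\phi)|+|Z_{y,i}-1|.$$
Replace the factors of $N_y$ by those of $R_y=\bigotimes_iR_{y,i}$, one at a time. Steps 1 and 3 give $|\mathbb E_{N_y}T-\mathbb E_{R_y}T|\le2n\gamma=\delta/2$. Averaging over $y$ and adding the error of the prior proves (4).

*The product rule.* Among all predictors on $S'$, the rule $\hat h_{S'}$ minimizes
$$\sum_y\hat\pi_y\Big(\prod_{i\in S'}Z_{y,i}\Big)\mathbb E_{R_y}\ell(y,h).$$
This differs from $L_R(h)$ by at most $(1+\gamma)^n-1\le\delta/2$, which proves (5). The last claim of the theorem follows from Proposition 3.1. ■

### Proof of Corollary 3.1

Take $K=1$ and $\ell(1,a)=a$, and let $\mathcal H$ be the indicators of the events. Proposition 2.1 and Theorem 3.1 give a product law that preserves every probability within $C\eta+\delta$. It can be sampled at polynomial cost.

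Under a product law, $O(n^2(d+\log(1/\delta))/\delta^2)$ samples estimate all these probabilities within $\delta$, with probability $1-\delta$ (Holzman et al., 2026). Apply this result and rescale $\delta$. ■

### Proof of Theorem 4.1

We prove the bounds with $O(\delta)$ in place of $\delta$, and then rescale. Each selector is run with a failure probability small enough for a union bound over its calls. By (4) and (5),
$$L_R^*(S')\le\mathrm{OPT}(S')+C\sqrt\epsilon+\delta\ \ \text{for all }S',\qquad L(\hat h_S)\le L_R^*(S)+C\sqrt\epsilon+2\delta. \tag{11}$$

**(a)** Use the selector that always returns $S$.

**(b)** Let $S^*$ minimize $L_R^*$ over sets of size at most $q$. By (11), it suffices to select a set with $L_R^*(S)\le L_R^*(S^*)+O(\delta)$.

Inequality (5) needs only step 1 of the algorithm, so it holds whenever the selector is called. By Hoeffding's inequality, one polynomial-size sample from $R$ estimates all $2^n$ risks $L_R(\hat h_{S'})$ within $\delta$. Exhaustive search gives the first claim. For fixed $K,\delta$, we replace it by a search over a short list.

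Let $m_S$ be the image of $\sum_yR_{y,S}$ under the vector of densities of the $R_{y,S}$ with respect to their sum. It is a measure of mass $K$ on the probability simplex. Moreover $L^*_R(S)=\int\psi\,dm_S$, where $\psi(p)=\min_a\sum_y\hat\pi_yp_y\ell(y,a)$ is $1$-Lipschitz and bounded by $1$.

For $\lambda$ in the simplex, the Hellinger transform of $m_S$, with $0^0=1$, factorizes:
$$\int\prod_yp_y^{\lambda_y}\,dm_S=\prod_{i\in S}b_i(\lambda),\qquad b_i(\lambda)=\mathbb E_{\mu_i}\prod_y(r_{y,i}/Z_{y,i})^{\lambda_y}\in[0,1].$$
A finite measure on the simplex is determined by its Hellinger transform (Torgersen, 1991), and each value of the transform is weakly continuous. Pairs of mass-$K$ measures at bounded-Lipschitz distance at least $\delta$ form a compact set. Hence there are $\lambda^1,\dots,\lambda^k$ and $\zeta>0$, depending only on $K,\delta$, with the following property. If two transforms agree within $\zeta$ at these points, the Bayes risks agree within $\delta$.

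Estimate each $b_i(\lambda^l)$ within $\zeta/(10n)$ by a number in $[0,1]$. Process the modalities in order, extending each stored set with and without the next modality. Keep one set for each cardinality up to $q$ and each grid cell, of side $\zeta/(10n)$, of the vector of estimated products.

By induction, after $i$ steps some stored set has the cardinality of $S^*\cap[i]$, and its estimated products are within $i\zeta/(10n)$ of those of $S^*\cap[i]$. So the final list contains a set whose true transform is within $3\zeta/10$ of that of $S^*$ at each $\lambda^l$. The list has size $n^{O_{K,\delta}(1)}$. Return its member with the smallest estimated risk.

**(c)** The function $F(S)=I_R(X_S;Y)$ is monotone and submodular (Krause and Guestrin, 2005), and it is at most $\log K$. It can be estimated to any inverse-polynomial accuracy: estimate the $Z_{y,i}$ and average the entropy of the posterior over samples from $R$.

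Run greedy selection so that each gain is within $\delta^2/q$ of the largest one. For every $O$ with $|O|\le q$, submodularity gives
$$F(S_t\cup O)-F(S_t)\le q\big(F(S_{t+1})-F(S_t)\big)+\delta^2. \tag{12}$$
Run $\lceil q\log K/\delta^2\rceil$ steps, or return $V$ if this number is at least $n$. At some step the gain is at most $\delta^2/q$, so $I_R(Y;X_{S^*}\mid X_{S_t})\le2\delta^2$.

The minimum expected loss is $1$-Lipschitz in the posterior for total variation. Pinsker's inequality therefore gives $L_R^*(S_t)\le L_R^*(S_t\cup S^*)+\delta\le L^*_R(S^*)+\delta$. Later steps cannot increase $L_R^*$, and (11) applies.

**(d)** Use the selector that maximizes an estimate of $|L(\hat h_{S'})-L_R(\hat h_{S'})|$ over all $S'$. Polynomially many samples make all these estimates accurate within $\delta$. Inequality (4) for the selected set then bounds the gap of every set by $C\sqrt\epsilon+3\delta$. Combine this with (5) and (11). ■

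### Proof of Corollary 4.1

Apply Theorem 3.1 to $\ell/B$, using $q$ steps of the greedy selector above. Iterating (12) gives $F(S)\ge(1-1/e)F(O)-\delta^2$ for all $|O|\le q$. Equivalently,
$$H_R(Y\mid X_S)\le e^{-1}H_R(Y)+(1-e^{-1})H_R(Y\mid X_O)+\delta^2 .$$
Mixing the posterior with the uniform distribution, with weight $\delta$ on the latter, produces an allowed action. So, for the unnormalized loss,
$$H_R(Y\mid X_{S'})\le L_R^*(S')\le H_R(Y\mid X_{S'})+2\delta.$$
Using (11) for $\emptyset$ and an optimal $O$, we obtain
$$L(\hat h_S)\le e^{-1}L_0+(1-e^{-1})\mathrm{OPT}_q+CB(\sqrt\epsilon+\delta).$$
Rearranging gives the claim. ■

### Proof of Corollary 4.2

Divide $[0,1]$ into $K$ equal intervals, and let $\bar Y$ be the midpoint of the one containing $Y$. Convexity of relative entropy gives $I(X;Y\mid\bar Y)\le\Lambda/K$. For disjoint $A,B$,
$$I(X_A;X_B\mid\bar Y)\le I(X_A;Y\mid\bar Y)+I(X_A;X_B\mid Y)\le\Lambda/K+\epsilon .$$
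Replacing $Y$ by $\bar Y$ changes every squared loss by at most $1/K$. Apply Theorem 4.1 to $\bar Y$ with accuracy $\delta/2$. ■

### Proof of Theorem 5.1

Choose a uniformly random function $g:\{0,1\}^n\to\{0,1\}$. Let $X$ be uniform, and let $Y=g(X)$ with probability $(1+\sqrt\epsilon)/2$, independently of $X$. For each fixed $g$, the coordinates of $X$ are independent, so
$$I(X_A;X_B\mid Y)\le I(X_A;Y\mid X_B)\le I(X;Y)\le\mathrm{KL}\big(\mathrm{Ber}(\tfrac{1+\sqrt\epsilon}2)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le\epsilon .$$
A test input is absent from the sample with probability at least $1/2$. In that case the prediction differs from $g$ with probability $1/2$. Each such difference costs $\sqrt\epsilon$ in excess risk. Averaging over $g$ proves the theorem. ■

### Proof of Proposition 5.1

Omit step 4 of Algorithm 1, so that $N_y=\bigotimes_iP_{y,i}$. For $|S|\le q$, the chain rule gives
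$$\sum_y\pi_y\mathrm{KL}(P_{y,S}\|N_{y,S})=\sum_{i\in S}I(X_i;X_{S_{<i}}\mid Y)\le q\epsilon .$$
By Pinsker's inequality, (4) holds with $\sqrt{q\epsilon}$ in place of $C\eta$ for predictors using at most $q$ modalities. The rest of the argument is unchanged. ■

### Proof of Theorem 5.2

*Construction.* Let $p=5/n$ and $\mathcal X_i=[M]$, where $M$ is a large multiple of $n$. For each $i$, draw a list of $2^d$ independent indicators of uniformly random subsets of size $pM$. Choose a uniform entry $c_i$ to be *planted*, and call the other entries *decoys*.

Let $\mathcal C_i$ contain the entries, their complements, and the constants $0$ and $1$. Its VC dimension is at most $d+2$. Let $\mathcal H$ contain all classifiers whose sections lie in the classes $\mathcal C_i$. The oracle maximizes over $\mathcal C_i$, and breaks ties by a fixed order on all functions.

Let $Y$ be uniform. Given $Y=1$, draw independent bits $b_i\sim\mathrm{Ber}(p)$. Given $Y=0$, let all the bits equal a single $\mathrm{Ber}(p)$ variable. Draw each $X_i$ independently and uniformly from $c_i^{-1}(b_i)$.

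Conditional dependence arises only from the shared bit. So Assumption 2.1 holds with $\epsilon\le\frac p2\log(e/p)\le3\log n/n$. The classifier that predicts $1$ exactly when the bits $c_i(x_i)$ are not all equal belongs to $\mathcal H$. Its risk is $\frac12((1-p)^n+p^n)<0.01$.

*The sample is almost uniform.* Let $m\le2^d/(200n)$ bound the numbers of samples and calls. Fix $i$, and condition on list $i$, its planted index, and the decoys of the other modalities. We claim that $m+1$ examples are within $o(1)$ of uniform in total variation as $M\to\infty$.

The pairs $(X_i,Y)$ are exactly uniform, because $b_i\sim\mathrm{Ber}(p)$ is independent of $Y$. Given these pairs and all the bits, the other columns of the sample are independent. Each has a law invariant under permutations of $[M]$, because its planted set is uniform. Each also has distinct entries with probability $1-o(1)$. This proves the claim.

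*The oracle rarely returns a planted function.* Call an oracle *fake* if it omits the planted entry and its complement. Consider the run in which only oracle $i$ is real. By the claim, up to $o(1)$, the planted index of list $i$ is independent of that list and the transcript. The entries and their complements are distinct with probability $1-o(1)$. So this run returns $c_i$ or $1-c_i$ with probability at most $m2^{-d}+o(1)$.

Suppose the first planted answer in the real run comes from oracle $i$. Up to and including that answer, the real run agrees with the run in which only oracle $i$ is real. By a union bound, the real run therefore agrees with the entirely fake run except with probability $nm2^{-d}+o(1)$.

The fake run depends only on the sample, the decoys and the algorithm's coins. Apply the claim with the last example as a test example. The fake run then has expected risk at least $1/2-o(1)$, so the real run has expected risk at least $1/2-1/200-o(1)$. For large $M$, some fixed instance gives at least $0.49$. ■

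## References

M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

A. Arulandu, I. Diakonikolas, D. Kane, and J. Li. Agnostic product mixed state tomography via robust statistics. arXiv:2510.08472, 2025.

Y. Cai and C. Daskalakis. Learning multi-item auctions with (or without) samples. *FOCS*, 2017.

R. Cheng, G. Balasubramaniam, Y. He, Y.-H. H. Tsai, and H. Zhao. Greedy modality selection via approximate submodular maximization. *UAI*, 2022.

I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

C. Dwork, M. Kim, O. Reingold, G. Rothblum, and G. Yona. Outcome indistinguishability. *STOC*, 2021.

C. Dwork and P. Tankala. Supersimulators. arXiv:2509.17994, 2025. Incorporated in arXiv:2511.03653.

B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 1981.

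P. Gopalan, L. Hu, M. Kim, O. Reingold, and U. Wieder. Loss minimization through the lens of outcome indistinguishability. *ITCS*, 2023.

A. Harrow and A. Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. *Journal of the ACM*, 2013.

Y. He, R. Cheng, G. Balasubramaniam, Y.-H. H. Tsai, and H. Zhao. Efficient modality selection in multimodal learning. *Journal of Machine Learning Research*, 25:1–39, 2024.

Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

R. Holzman, S. Moran, and A. Shlimovich. Uniform laws of large numbers in product spaces. arXiv:2603.24493, 2026.

A. Krause and C. Guestrin. Near-optimal nonmyopic value of information in graphical models. *UAI*, 2005.

J. Li and A. Deshpande. Maximizing expected utility for stochastic combinatorial optimization problems. *FOCS*, 2011.

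R. Livni and Y. Mansour. Graph-based discriminators: Sample complexity and expressiveness. *NeurIPS*, 2019.

C. Marcussen, A. Putterman, and S. Vadhan. Characterizing the distinguishability of product distributions through multicalibration. *CCC*, 2025.

G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 1978.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

E. Torgersen. *Comparison of Statistical Experiments*. Cambridge University Press, 1991.

L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

Y. Xu, S. Zhao, J. Song, R. Stewart, and S. Ermon. A theory of usable information under computational constraints. *ICLR*, 2020.

A. Zadeh, M. Chen, S. Poria, E. Cambria, and L.-P. Morency. Tensor fusion network for multimodal sentiment analysis. *EMNLP*, 2017.
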